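# A Short Proof of the Capacity Theorems for Reversible Information Embedding in Multiple Access and Broadcast Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** In reversible information embedding (IE), a message is placed in a host signal with limited distortion, and the decoder must reproduce both. Kotagiri and Laneman found the capacity region of two finite-alphabet models: the multiple access channel (MAC) with independent hosts that are both recovered, and the physically degraded broadcast channel (BC) with the host recovered at both decoders. This paper gives a short proof of both results, under a nondegeneracy condition that the original statements omit. Examples show that the condition cannot be dropped.

Every decoder comes from one lemma, which uses only a union bound and the fact that posterior probabilities sum to one. The same method gives their bounds for correlated hosts and, with a similar condition on the inner bound, for host recovery at the better decoder alone.

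## I. Introduction

An IE encoder turns a host $S^n$ and a message $W$ into a signal $X^n$ close to the host. The decoder sees $X^n$ through a memoryless channel $p(y|x,s)$. The model describes watermarking and the annotation of data.

### A. Forms of IE

Irreversible IE asks only for the message, and is solved by Gel'fand–Pinsker coding [2]. Reversible IE also asks for the host. Its single-user capacity [3] is the maximum, under the distortion constraint, of

$$I(X,S;Y)-H(S)=H(X|S)-H(X,S|Y).$$

The right side suggests our proof. A triple $(w,s^n,x^n)$ lies on the graph of a random encoder with probability $p(x^n|s^n)$. Let the decoder accept a point of the graph if its posterior probability is at least $n$ times this number. Posterior probabilities sum to one, so the expected number of false points accepted is at most $1/n$. At rates below the displayed quantity, the true point is accepted by the law of large numbers.

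The multi-user results proved here are due to Kotagiri and Laneman [1]. Steinberg [4] treats decoders that hold a compressed host. Lapidoth and Ni [5] treat a MAC with causal state knowledge and vanishing symbol error rate, using block-Markov coding.

The ingredients of the proof have the following origins.

- Codebooks indexed by source sequences are used by Cover, El Gamal and Salehi [6]. A short analysis by Jensen's inequality is given in [7].
- For the MAC, Bayes' rule turns our test into the threshold test of Han [8, Lemma 3.8.1] and its extensions [9], [10, Lemma 3.1]. We claim no novelty for the test.
- The union bound is that of Cover's binning argument [11], with unequal collision probabilities. Channel codes are derived from binning in [12], where a further step is needed to approximate the input law.
- A similar probability ratio governs the Poisson matching lemma [13], from which Appendix C borrows its encoder.
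- The converses use standard tools [14].

The simplification is to state the test for an arbitrary random set (Lemma 1). Its proof then involves no channel, host or encoder, and serves unchanged for joint decoding, superposition and Gel'fand–Pinsker coding. It replaces the three typicality lemmas and all the lists of error events in [1], and no likelihood has to be averaged over rival codewords.

### B. Summary of Results

We prove all five theorems of [1] and their two corollaries, with the same numbering. The main results are the capacity regions in Corollary 1 and Theorem 5. The three propositions that [1] adapts from other papers are not treated. Numbering and corrections refer to the arXiv version of [1].

*1) MAC IE:* Section II gives inner and outer bounds for recovery of both hosts. For independent hosts they give the capacity region, provided the inner bound is nonempty. This proviso is absent from [1], and the outer bound there is printed with strict inequalities. An example shows that both points need correction.

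*2) BC IE:* Section III gives bounds for host recovery at the better decoder, and the capacity region for recovery at both decoders or at the worse one. The inner bound and the capacity formula exclude the critical case in which the host entropy exactly equals the largest information the relevant decoder can receive. Both can be false in that case. We also correct a misprint in Theorem 5.

### C. Notation

Alphabets are finite, logarithms are binary, and rates are nonnegative. Distortion measures are bounded and nonnegative. For a single-letter law $p$, we write $p(a^n|b^n)=\prod_j p(a_j|b_j)$. The letter $J$ denotes a nonempty set of indices with complement $\bar J$. We put $X_J=(X_i)_{i\in J}$ and $R_J=\sum_{i\in J}R_i$.

## II. MAC IE

The host pairs $(S_{1j},S_{2j})$ are i.i.d. with law $p(s_1,s_2)$. Message $W_i$ is uniform on $M_i=\lceil 2^{nR_i}\rceil$ values, independently of the other message and the hosts. The channel $p(y|x_1,s_1,x_2,s_2)$ is memoryless and has no feedback.

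**Definition 1.** A code consists of encoders $X_i^n=f_i(W_i,S_i^n)$ and a decoder that estimates $(W_1,S_1^n,W_2,S_2^n)$ from $Y^n$. Its distortions are $D_i^{(n)}=\frac1n\sum_j\mathbb E\,d_i(S_{ij},X_{ij})$. A rate pair is *achievable* if some sequence of codes has vanishing error probability and $\lim_n D_i^{(n)}\le\Delta_i$ for $i=1,2$. The capacity region $\mathcal C_{\rm MAC}$ is the closure of the set of achievable pairs.

**Definition 2.** Let $\mathcal P^o$ be the set of laws

$$p(q)\,p(s_1,s_2)\,p(x_1,x_2|s_1,s_2,q)\,p(y|x_1,s_1,x_2,s_2)$$

with $\mathbb E\,d_i(S_i,X_i)\le\Delta_i$ for $i=1,2$. Let $\mathcal P^i$ be the subset in which the third factor is $p(x_1|s_1,q)\,p(x_2|s_2,q)$. For $J=\{1\},\{2\},\{1,2\}$, put

$$F_J(p)=I(X_J,S_J;Y|X_{\bar J},S_{\bar J},Q)-H(S_J|S_{\bar J}).$$

### A. Recovery of Both Hosts

**Theorem 1.** Let $\mathcal R^i$ be the set of pairs for which some $p\in\mathcal P^i$ gives $R_J<F_J(p)$ for all $J$. Then $\mathcal R^i\subseteq\mathcal C_{\rm MAC}$.

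**Proof:** See Appendix A.

**Theorem 2.** For every pair in $\mathcal C_{\rm MAC}$, some $p\in\mathcal P^o$ gives $R_J\le F_J(p)$ for all $J$. If the hosts are independent, $p$ can be taken in $\mathcal P^i$.

**Proof:** See Appendix B.

**Corollary 1.** If the hosts are independent and $\mathcal R^i$ is nonempty, then $\mathcal C_{\rm MAC}$ is the closure of $\mathcal R^i$.

**Proof:** Theorem 1 gives one inclusion. For the other, take $R\in\mathcal C_{\rm MAC}$ with the law $p$ from Theorem 2, and $R'\in\mathcal R^i$ with its law $p'$. Mix $p$ and $p'$ with weights $1-\theta$ and $\theta$, recording the choice in $Q$. This averages each $F_J$ and each distortion, so $(1-\theta)R+\theta R'\in\mathcal R^i$. Let $\theta\downarrow0$. ∎

*Remark.* Take independent hosts, $Y=(S_1,S_2)$ and $d_i\equiv0$. Then $(0,0)$ is achievable, but $F_J(p)\le0$ for every $p$ and $J$. So Theorem 2 needs weak inequalities, and Corollary 1 needs $\mathcal R^i\neq\emptyset$.

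## III. Degraded BC IE

There is now one i.i.d. host $S^n$, and one encoder maps $(W_1,W_2,S^n)$ to $X^n$ under a distortion limit $\Delta$. The memoryless channel is $p(y|x,s)p(z|y)$. Decoder 1 recovers $(W_1,W_2)$ from $Y^n$, and Decoder 2 recovers $W_2$ from $Z^n$.

**Definition 3.** The regions $\mathcal C_{B'}$, $\mathcal C_{C'}$ and $\mathcal C_{D'}$ are defined as in Definition 1, with $S^n$ also required at Decoder 1, at both decoders, and at Decoder 2, respectively.

**Definition 4.** Let $\mathcal P$ be the set of laws $p(s)p(u,x|s)p(y|x,s)p(z|y)$ with $\mathbb E\,d(S,X)\le\Delta$. Put

$$\gamma_Y=\max_{\mathcal P}I(X,S;Y)-H(S),\qquad \gamma_Z=\max_{\mathcal P}I(X,S;Z)-H(S),$$

with the value $-\infty$ if $\mathcal P$ is empty.

### A. Host Recovery at the Better Decoder

**Theorem 3.** If $\gamma_Y\ne0$, then $\mathcal C_{B'}$ contains every pair that satisfies, for some law in $\mathcal P$,

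$$R_1\le I(X,S;Y|U)-H(S|U),\qquad R_2\le I(U;Z)-I(U;S).\tag{1}$$

Pairs that satisfy both inequalities strictly are achievable for any $\gamma_Y$.

**Proof:** See Appendix C.

**Theorem 4.** Every pair in $\mathcal C_{B'}$ satisfies

$$R_1\le I(X,S;Y|U)-H(S|U),\qquad R_2\le I(U,V;Z)-I(U,V;S)$$

for some law in $\mathcal P$ with auxiliary variable $(U,V)$. One can take $U$ constant and $|\mathcal V|\le|\mathcal X||\mathcal S|$.

**Proof:** See Appendix D.

### B. Host Recovery at Both Decoders

**Theorem 5.** Let $\mathcal R_{C'}$ be the set of pairs that satisfy

$$R_1\le I(X;Y|U,S),\qquad R_2\le I(U,S;Z)-H(S)\tag{2}$$

for some law in $\mathcal P$ with $|\mathcal U|\le|\mathcal X|+1$. Then $\mathcal C_{C'}\subseteq\mathcal R_{C'}$, with equality if $\gamma_Z\ne0$.

**Proof:** See Appendix E.

*Remarks*

- The statement in [1] has $I(X,S;Z)$ in (2), while its proof uses $I(U,S;Z)$. The printed form would allow the rates $(1,1)$ with a constant host and binary $Y=Z=X$.
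- The bound $|\mathcal X|+1$ implies the bound $|\mathcal X||\mathcal S|$ of [1] whenever $|\mathcal S|\ge2$. For $|\mathcal S|=1$ there is no host, and we claim only $|\mathcal X|+1$.
- The conditions on $\gamma_Y$ and $\gamma_Z$ cannot be dropped. Let $S$ be a fair bit and $d\equiv0$. Let $Y=Z$ be a quaternary input $X$, erased with probability $1/2$. Then $\gamma_Y=\gamma_Z=0$, and $(0,0)$ satisfies both (1) and (2) for suitable laws. With probability tending to $1/2$, at most $n/2-1$ letters survive. Given such an erasure pattern there are at most $2^n/4$ outputs, so the host is recovered with probability at most $1/4$. No pair is achievable.

### C. Host Recovery at the Worse Decoder

**Corollary 2.** $\mathcal C_{D'}=\mathcal C_{C'}$.

**Proof:** Decoder 1 can pass $Y^n$ through $p(z|y)$ and run Decoder 2 on the result, so it recovers the host whenever Decoder 2 is required to. The randomness can be removed by using the maximum a posteriori (MAP) decoder. ∎

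## Appendix

The first lemma gives all the direct parts. In it, $T$ is the transmitted point, $O$ is the observation, and $\mathcal B$ is the code.

**Lemma 1.** For each $n$, let $T=(T_1,\dots,T_k)$, with $k\le2$, and $O$ have a joint law $P$ on a finite set. Let $\mathcal B$ be a random set with $\Pr[T\in\mathcal B]\to1$. Suppose that for each $J\subseteq\{1,\dots,k\}$ there is a function $\kappa_J\ge0$ such that:

1. $\Pr[t\in\mathcal B\mid T,O]\le\kappa_J(t,O)$ whenever $t$ differs from $T$ in exactly the coordinates $J$;
2. $\frac1n\log\bigl[P(T_J|T_{\bar J},O)/\kappa_J(T,O)\bigr]$ converges in probability to a positive constant.

Then $T$ can be recovered from $(O,\mathcal B)$ with vanishing error probability.

**Proof:** Call $t$ *plausible* if $P(t_J|t_{\bar J},O)\ge n\,\kappa_J(t,O)$ for every $J$, counting undefined probabilities as zero. Output a plausible member of $\mathcal B$. By condition 2, $T$ is such a member with probability tending to one. Given $(T,O)$, condition 1 bounds the expected number of plausible members differing from $T$ exactly on $J$ by

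$$\sum_{t_J}\frac1n P(t_J|T_{\bar J},O)=\frac1n .$$

There are at most three sets $J$. ∎

Two observations accompany its use.

*Checking the conditions.* A *random table* $f$ has independent entries and is read at one argument, chosen independently of $f$. Given that argument, its entry and the resulting channel outputs, the unread entries keep their laws. Any other pair $(a,x)$ therefore lies on the graph of $f$ with conditional probability at most $\Pr[f(a)=x]$; the probability is zero if $a$ is the argument read. This is condition 1.

In each construction below, averaged over the code, the letters actually used are i.i.d. with the chosen law $p$ and independent of the messages. Condition 2 is then the weak law of large numbers, and only its limit has to be computed.

*Fixing the code.* Let $\Gamma$ be the random code, and suppose its mean error probability vanishes. Since the letters are i.i.d., the law of large numbers gives

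$$\mathbb E\Bigl[P_e(\Gamma)+\sum_i\bigl|D_i^{(n)}(\Gamma)-\mathbb E\,d_i(S_i,X_i)\bigr|\Bigr]\to0 .$$

For each $n$, choose a realization at which the bracket is at most its mean, and use MAP decoders. These deterministic codes meet the error and distortion requirements together.

For the converses, fix a sequence of codes with vanishing error probability. Let $Q$ be uniform on $\{1,\dots,n\}$ and independent of everything else. Letters without a time index are taken at time $Q$. The hosts then have their given law and are independent of $Q$, and the expected distortions are those of the code. By memorylessness, the current outputs depend on the messages, hosts, past outputs and $Q$ only through the current input and host letters $(X,S)$.

**Lemma 2.** Let $A$ and $B$ be collections of messages and hosts, with $A$ recoverable from $Y^n$ with vanishing error probability. Then

$$\tfrac1nH(A|B)\le H(Y|B,Y^{Q-1},Q)-H(Y|A,B,Y^{Q-1},Q)+o(1).$$

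If $(A,B)$ includes all messages and hosts, the last entropy equals $H(Y|X,S)$. The same holds with $Z$ in place of $Y$.

**Proof:** Fano's inequality gives $H(A|B)\le I(A;Y^n|B)+o(n)$. Apply the chain rule. In the last case, $(A,B,Q)$ determines $(X,S)$. ∎

**Lemma 3 (Carathéodory).** Let $\lambda$ be a law on a finite set, and let $g_0,\dots,g_k$ be real functions on that set. Some law supported on at most $k+1$ points preserves the means of $g_1,\dots,g_k$ and does not decrease the mean of $g_0$.

**Proof:** The laws preserving the $k$ means form a polytope defined by nonnegativity and $k+1$ equations. The mean of $g_0$ is maximized at a vertex, which has at most $k+1$ nonzero coordinates. ∎

*Passing to the limit.* Once Lemma 3 has fixed the auxiliary alphabet, the laws lie in a compact set on which the rate bounds and distortions are continuous. A convergent subsequence then removes the $o(1)$ terms and meets the distortion limits. The same compactness shows that the resulting outer bound is closed, so it contains the capacity region.

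### A. Proof of Theorem 1

Fix $p\in\mathcal P^i$ with $R_J<F_J(p)$ for all $J$.

- **Code construction:** Draw $Q^n\sim p(q^n)$ as part of the code. Given $Q^n$, draw two independent random tables with $f_i(w_i,s_i^n)\sim p(x_i^n|s_i^n,Q^n)$. Encoder $i$ sends $X_i^n=f_i(W_i,S_i^n)$.

- **Decoding:** Apply Lemma 1 with $T_i=(W_i,S_i^n,X_i^n)$ and $O=(Q^n,Y^n)$. Let $\mathcal B$ be the product of the two graphs. The tables are independent given $Q^n$, so condition 1 holds with $\kappa_J=\prod_{i\in J}p(x_i^n|s_i^n,Q^n)$.

- **Probability of error:** We have

$$P(T_J|T_{\bar J},O)=p(S_J^n,X_J^n|S_{\bar J}^n,X_{\bar J}^n,Q^n,Y^n)\prod_{i\in J}M_i^{-1}.$$

The limit in condition 2 is therefore

$$\sum_{i\in J}H(X_i|S_i,Q)-H(S_J,X_J|S_{\bar J},X_{\bar J},Q,Y)-R_J .$$

By the product form of $p$, the first sum equals $H(S_J,X_J|S_{\bar J},X_{\bar J},Q)-H(S_J|S_{\bar J})$. So the limit is $F_J(p)-R_J>0$. ∎

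### B. Proof of Theorem 2

Apply Lemma 2 with $A=(W_J,S_J^n)$ and $B=(W_{\bar J},S_{\bar J}^n)$. Since $(B,Q)$ determines $(X_{\bar J},S_{\bar J})$,

$$R_J+H(S_J|S_{\bar J})\le H(Y|X_{\bar J},S_{\bar J},Q)-H(Y|X_1,S_1,X_2,S_2)+o(1).$$

This says that $R_J\le F_J+o(1)$ under the law of the letters at time $Q$, which factors as required for $\mathcal P^o$. If the hosts are independent, then $(S_1,X_1)$ and $(S_2,X_2)$ are independent given $Q$, so the law factors as required for $\mathcal P^i$.

The three $F_J$ and the two distortions are means over $Q$. Lemma 3 reduces $Q$ to five values by changing only $p(q)$. Pass to the limit. ∎

### C. Proof of Theorem 3

Write $G_1$ and $G_2$ for the right sides of (1). First suppose $R_1<G_1$ and $R_2<G_2$, and fix $0<\epsilon<G_2-R_2$.

- **Code construction:** Draw independent unit exponentials $\xi(w_2,u^n)$. Independently, draw a random table $f(w_1,s^n,u^n)\sim p(x^n|s^n,u^n)$.

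- **Encoding:** Let $U^n$ minimize $\xi(W_2,u^n)/p(u^n|S^n)$, and send $X^n=f(W_1,S^n,U^n)$. Given the messages and host, the minimizer has law $p(u^n|S^n)$ and the minimum $\tau$ is a unit exponential. By the memoryless property, given also $U^n$ and $\tau$, every other $\xi$ is a nonnegative constant plus a unit exponential.

- **Decoder 2:** Take $k=1$, $T=(W_2,U^n)$ and $O=Z^n$. Put
$$\kappa(w_2,u^n)=2^{n(I(U;S)+\epsilon)}p(u^n),\qquad\mathcal B=\{t:\xi(t)\le\kappa(t)\}.$$
Since $\xi(T)=\tau\,p(U^n|S^n)$, the law of large numbers gives $\Pr[T\in\mathcal B]\to1$. Condition 1 follows from $1-e^{-\kappa}\le\kappa$. The limit in condition 2 is
$$H(U)-I(U;S)-\epsilon-H(U|Z)-R_2=G_2-R_2-\epsilon>0.$$

- **Decoder 1:** Simulate Decoder 2 to obtain $(W_2,U^n)$. Then take $k=1$, $T=(W_1,S^n,X^n)$ and $O=(U^n,Y^n)$. Let $\mathcal B$ be the graph of $f(\cdot,\cdot,U^n)$, and let $\kappa=p(x^n|s^n,U^n)$. The limit is
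$$H(X|S,U)-H(S,X|U,Y)-R_1=G_1-R_1>0.$$
This step is analyzed with the true $U^n$, and the error probabilities of the two steps add.

Now let $(R_1,R_2)$ satisfy (1) weakly, with $\gamma_Y\neq0$. Degradedness gives $I(U;Z)\le I(U;Y)$, so $R_1+R_2\le G_1+G_2\le\gamma_Y$. Hence $\gamma_Y>0$. Let $p^*$ attain $\gamma_Y$ with $U$ constant.

If $R_2=0$, use $p^*$. Decoder 2 has nothing to do, and every rate $R_1<\gamma_Y$ is achieved. If $R_2>0$, mix in $p^*$ with weight $\theta\in(0,1/2)$, recording the choice in $U$. The new bounds are at least $(1-\theta)R_1+\theta\gamma_Y$ and $(1-\theta)R_2$. Thus $(1-2\theta)(R_1,R_2)$ is achievable, and we let $\theta\downarrow0$. ∎

### D. Proof of Theorem 4

With $U$ constant, only two single-user converses are needed. Lemma 2 with $A=(W_1,W_2,S^n)$ and $B$ empty gives $R_1\le I(X,S;Y)-H(S)+o(1)$.

As in [2], put $V_j=(W_2,Z^{j-1},S_{j+1}^n)$. The tuples $(V_j,Z_j)$ and $(V_{j+1},S_{j+1})$ contain the same variables. Telescoping and Fano's inequality therefore give

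$$\begin{aligned}\sum_j\bigl[H(Z_j|V_j)-H(S_j|V_j)\bigr]&=H(W_2,Z^n)-H(W_2,S^n)\\&\le nH(Z)-nR_2-nH(S)+o(n).\end{aligned}$$

With $V=(V_Q,Q)$, this reads $R_2\le I(V;Z)-I(V;S)+o(1)$.

Apply Lemma 3 to $p(v)$, preserving $p(x,s)$ and not decreasing $H(S|V)-H(Z|V)$. This leaves at most $|\mathcal X||\mathcal S|$ values of $V$. Pass to the limit. ∎

### E. Proof of Theorem 5

*1) Achievability:* Fix a law in $\mathcal P$. First suppose that the second inequality in (2) is strict, and that the first is strict or $R_1=0$.

- **Code construction:** Draw independent random tables $\phi(w_2,s^n)\sim p(u^n|s^n)$ and $f(w_1,s^n,u^n)\sim p(x^n|s^n,u^n)$. The encoder computes $U^n=\phi(W_2,S^n)$ and sends $X^n=f(W_1,S^n,U^n)$.

- **Decoder 2:** Apply Lemma 1 with $k=1$, $T=(W_2,S^n,U^n)$ and $O=Z^n$. Let $\mathcal B$ be the graph of $\phi$, and let $\kappa=p(u^n|s^n)$. The limit is
$$H(U|S)-H(U,S|Z)-R_2=I(U,S;Z)-H(S)-R_2>0.$$

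- **Decoder 1:** Simulate Decoder 2 to obtain $(W_2,S^n,U^n)$. If $R_1=0$, nothing remains. Otherwise take $k=1$, $T=(W_1,X^n)$ and $O=(S^n,U^n,Y^n)$. Let $\mathcal B$ be the graph of $f(\cdot,S^n,U^n)$, and let $\kappa=p(x^n|S^n,U^n)$. The limit is
$$H(X|U,S)-H(X|U,S,Y)-R_1=I(X;Y|U,S)-R_1>0.$$
This step is analyzed with the true $(S^n,U^n)$, and the error probabilities of the two steps add.

Now let $(R_1,R_2)$ satisfy (2) weakly, with $\gamma_Z\ne0$. Data processing gives $0\le R_2\le\gamma_Z$, so $\gamma_Z>0$. Mix in, with weight $\theta\in(0,1/2)$, a law that attains $\gamma_Z$ with $U=X$, and record the choice in $U$. The new bounds are at least $(1-\theta)R_1$ and $(1-\theta)R_2+\theta\gamma_Z$. Thus $(1-2\theta)(R_1,R_2)$ is achievable, and we let $\theta\downarrow0$.

*2) Converse:* Put $U=(W_2,S^n,Y^{Q-1},Q)$, which determines $S$. Then

$$\begin{aligned}
R_1&\overset{(a)}\le H(Y|U)-H(Y|X,S)+o(1)=I(X;Y|U,S)+o(1),\\
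R_2+H(S)&\overset{(b)}\le H(Z)-H(Z|W_2,S^n,Z^{Q-1},Q)+o(1)\\
&\overset{(c)}\le H(Z)-H(Z|U)+o(1)=I(U,S;Z)+o(1),
\end{aligned}$$

where

- (a) is Lemma 2 with $A=W_1$ and $B=(W_2,S^n)$;
- (b) is Lemma 2 for $Z$, with $A=(W_2,S^n)$ and $B$ empty;
- (c) adds $Y^{Q-1}$ to the conditioning and then drops $Z^{Q-1}$, which is generated from $Y^{Q-1}$ by independent noise.

For each $s$ separately, apply Lemma 3 to $p(u|s)$. Preserve $p(x|s)$ and $H(Z|U,S=s)$, which takes $|\mathcal X|$ functions, and do not decrease $H(Y|U,S=s)$. At most $|\mathcal X|+1$ values of $U$ remain for each $s$, and neither bound in (2) decreases. Since $U$ enters (2) only through the pair $(U,S)$, the same $|\mathcal X|+1$ labels can be used for every $s$. Pass to the limit. ∎

## References

[1] S. Kotagiri and J. N. Laneman, "Variations on information embedding in multiple access and broadcast channels," arXiv:0711.2762, 2007. Journal version: *IEEE Trans. Inf. Theory*, vol. 56, no. 5, pp. 2225–2240, 2010.

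[2] S. I. Gel'fand and M. S. Pinsker, "Coding for channel with random parameters," *Probl. Control Inf. Theory*, vol. 9, no. 1, 1980.

[3] T. Kalker and F. M. J. Willems, "Capacity bounds and constructions for reversible data-hiding," *Proc. Int. Conf. Digital Signal Processing*, 2002.

[4] Y. Steinberg, "Reversible information embedding with compressed host at the decoder," *Proc. IEEE ISIT*, 2006.

[5] A. Lapidoth and B. Ni, "Rates and nearly-lossless state over a multi-access channel with causal state information," arXiv:2610.41860, 2026.

[6] T. M. Cover, A. El Gamal, and M. Salehi, "Multiple access channels with arbitrarily correlated sources," *IEEE Trans. Inf. Theory*, vol. 26, no. 6, 1980.

[7] M. H. Yassaee, M. R. Aref, and A. Gohari, "A technique for deriving one-shot achievability results in network information theory," arXiv:1303.0696, 2013.

[8] T. S. Han, *Information-Spectrum Methods in Information Theory*. Springer, 2003.

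[9] K. Iwata and Y. Oohama, "Information-spectrum characterization of multiple-access channels with correlated sources," *IEICE Trans. Fundamentals*, 2005.

[10] S. Yang, Y. Chen, and P. Qiu, "Linear-codes-based lossless joint source-channel coding for multiple-access channels," arXiv:cs/0611146, 2006.

[11] T. M. Cover, "A proof of the data compression theorem of Slepian and Wolf for ergodic sources," *IEEE Trans. Inf. Theory*, vol. 21, no. 2, 1975.

[12] M. H. Yassaee, M. R. Aref, and A. Gohari, "Achievability proof via output statistics of random binning," arXiv:1203.0730, 2012.

[13] C. T. Li and V. Anantharam, "A unified framework for one-shot achievability via the Poisson matching lemma," arXiv:1812.03616, 2018.

[14] A. El Gamal and Y.-H. Kim, *Network Information Theory*. Cambridge University Press, 2011.
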